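# A Sum Rule for the Negative Correlation between Empirical and Optimal Bandwidths

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The cross-validated bandwidth of a kernel density estimator tends to be negatively correlated with the bandwidth that is best for the observed sample. It is shown that no sufficiently adaptive method can avoid this at all densities. The setting is quadratic loss, densities supported in [0, 1], and smooth, rapidly decreasing kernels with a monotone characteristic function, such as the normal kernel. On small neighbourhoods of a smooth density, all uniformly consistent selectors have asymptotically the same negative average covariance with the best bandwidth, up to a relative error proportional to the radius. Every selector whose risk is asymptotically optimal for each continuously differentiable density has, at a generic such density, negative covariance for infinitely many sample sizes. On Sobolev balls of order $2\le s<9/4$, the minimax relative excess risk among selectors with non-negative covariance is of exact order $n^{-4(s-2)/5}$, which is worse than for cross-validation. For the choice between two nested histograms or series estimators an exact identity is given for every sample size.

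Key words: bandwidth selection, cross-validation, histogram, kernel estimator, integrated squared error, negative correlation, maximum principle

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a bounded density $f$ which vanishes outside $[0,1]$. For a function $F$ write $F_h(x)=F(x/h)/h$. The estimator with kernel $K$ and bandwidth $h$, its loss and its risk are

$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad L(h)=\int(\hat f_h-f)^2,\qquad R(h)=E_fL(h).\tag{1.1}$$

Rudemo (1982) and Bowman (1984) proposed to choose $h$ by minimizing

$$\hat Q(h)=\int\hat f_h^2-\frac2{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).\tag{1.2}$$

All bandwidths will be taken in $[1/n,1]$. Let $h_{opt}$, $h_0$ and $h_{cv}$ be the smallest minimizers of $L$, $R$ and $\hat Q$. A *selector* $\hat h$ is any measurable function of the sample with values in $[1/n,1]$. With it we associate the relative excess risk and the covariance

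$$\Delta_n(f)=\frac{E_fL(\hat h)}{R(h_0)}-1,\qquad \gamma_n(f)=\operatorname{Cov}_f(\log\hat h,\log h_{opt}).\tag{1.3}$$

We call $\hat h$ asymptotically optimal at $f$ if $\Delta_n(f)\to0$. Stone (1984) proved an almost sure version of this property for cross-validation at every bounded density.

In his simulations Rudemo (1982, Section 5) noticed that $h_{cv}$ and $h_{opt}$ move in opposite directions. The correlation in his Table 1 is about $-0.7$. He found this paradoxical and suggested an explanation: a sample which happens to be irregular needs extra smoothing, but it looks like a sample from an irregular density, which needs less. Hall & Marron (1987a) confirmed the effect asymptotically. It has since been studied for particular selectors by Scott & Terrell (1987), Härdle, Hall & Marron (1988), Chiu & Marron (1990) and Gu (1998).

The effect is often counted as a defect of cross-validation. Indeed, for sufficiently smooth densities Hall & Johnstone (1992) obtained information bounds for estimation of $h_{opt}$, together with efficient selectors that are positively correlated with it. Their bounds, and those of Hall & Marron (1987b, 1991), apply to general selectors but concern the size of the error. They leave open whether a selector can be as widely valid as cross-validation and still move in the right direction.

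We shall show that it cannot. Throughout, $K$ is a symmetric probability density in the Schwartz class whose characteristic function $\varphi$ is non-increasing on $[0,\infty)$. The normal and logistic kernels are examples. Note that $0\le\varphi\le1$. Put

$$a=\int K^2,\qquad b=\int x^2K(x)\,dx,\qquad c_K=\frac4{25\pi a^2}\int t^2\varphi'(t)^2\varphi(t)(1-\varphi(t))\,dt>0.\tag{1.4}$$

Our main result, Theorem 2, is that the relation

$$\gamma_n(f)\approx-c_K\,h_0\int f^2\tag{1.5}$$

holds, on average over a small neighbourhood of a smooth density, for every selector that is uniformly consistent on that neighbourhood. The averaging distribution does not depend on the selector. No rate of convergence, regularity or limit law is assumed.

In Theorem 3 we deduce that asymptotic optimality at each continuously differentiable density forces negative covariance at a generic one, for infinitely many $n$. Theorem 4 gives the exact order of the price of non-negative covariance on Sobolev balls of order $2\le s<9/4$.

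The idea is that the covariance of any statistic with a convex quadratic function of the sampling error is an elliptic operator applied to the mean of the statistic. It measures how that mean responds when the density is made rougher. Rudemo's explanation thereby becomes an identity, and a maximum principle applies. The use of differential inequalities to treat all estimators at once goes back to Hodges & Lehmann (1951), see also Brown (1971) and Stein (1981).

## 2. Covariance as response to roughness

Fix a bounded density $f_0$ on $[0,1]$. For functions $\vartheta$ and $g$ which are bounded on $[0,1]$ put

$$f_\vartheta=f_0e^\vartheta\Big/\int f_0e^\vartheta,\qquad \mu(g)=\frac1n\sum_{i=1}^ng(X_i)-\int gf,\tag{2.1}$$

where $f$ is the density being sampled. Let $T$ be a bounded statistic and let $w(\vartheta)=E_\vartheta T$ be its mean under $f_\vartheta$. The likelihood ratio of the sample for $f_{\vartheta+yg}$ against $f_\vartheta$ is $e^{yn\mu(g)}/E_\vartheta e^{yn\mu(g)}$. Differentiation at $y=0$ gives the familiar exponential family identities

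$$\frac d{dy}w(\vartheta+yg)=n\operatorname{Cov}_\vartheta(T,\mu(g)),\qquad \frac{d^2}{dy^2}w(\vartheta+yg)=n^2\operatorname{Cov}_\vartheta(T,\mu(g)^2).\tag{2.2}$$

We first apply them to series estimators. Let $(e_k)$ be bounded orthonormal functions on $[0,1]$. For a finite index set $\alpha$, let $L_\alpha$ be the integrated squared error of $\sum_{k\in\alpha}\{n^{-1}\sum_ie_k(X_i)\}e_k$. Take $\beta\subset\alpha$, let $D\ge1$ be the size of $\alpha\setminus\beta$, and identify the span of the $e_k$, $k\in\alpha\setminus\beta$, with $\mathbb R^D$.

Let $\bar w(r)$ be the mean of $w$ over the sphere $|\vartheta|=r$. Let $\Pi_r$ be the law of a point which is uniform in the ball of radius $\rho$, where $\rho$ has density $2\rho/r^2$ on $(0,r)$.

**Theorem 1.** *For every $n$, every $r>0$ and every bounded statistic $T$,*

$$\int\operatorname{Cov}_\vartheta(T,L_\alpha-L_\beta)\,\Pi_r(d\vartheta)=\frac{2D}{n^2r^2}\{\bar w(r)-w(0)\}.\tag{2.3}$$

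*Proof.* Apart from a non-random term, $L_\alpha-L_\beta=\sum_{k\in\alpha\setminus\beta}\mu(e_k)^2$. By (2.2) the integrand is $n^{-2}\nabla^2w(\vartheta)$. By the divergence theorem, $\bar w'(\rho)$ is $\rho/D$ times the mean of $\nabla^2w$ over the ball of radius $\rho$. Integrate over $0<\rho<r$. □

Let $T=1$ when a rule chooses $\alpha$ and $T=0$ when it chooses $\beta$. A positive covariance in (2.3) is then the paradoxical sign. The covariance also equals the risk of the rule minus the risk it would have if $T$ were computed from an independent sample.

*Example 1. Two histograms.* Let a finite partition $\mathbf I$ of $[0,1]$ into intervals be a proper refinement of a partition $\mathbf J$. The two histograms are nested series estimators. Consider a rule which chooses $\mathbf I$ whenever all observations fall in a single interval of $\mathbf I$ not belonging to $\mathbf J$, but which does not choose $\mathbf I$ almost everywhere.

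Take $f_0$ uniform. A non-zero $\vartheta$ integrates to zero over each interval of $\mathbf J$, so its maximum is positive and is attained only on intervals not in $\mathbf J$. Equality of its values on two such intervals defines a proper subspace. For almost every unit vector $\vartheta$, therefore, $f_{r\vartheta}$ concentrates on one such interval as $r\to\infty$. Hence $\bar w(r)\to1>w(0)$. Thus, whatever $n$ is, *every such rule has the paradoxical sign at some density*.

*Example 2. Trigonometric series.* The stopping rule of Kronmal & Tarter (1968) decides on one sine and one cosine term at a time, so that $D=2$. A bounded superharmonic function in the plane is constant. Hence any rule for this decision either has covariance zero at all bounded densities or has the paradoxical sign at one of them.

For kernel estimators the operator is infinite-dimensional, and it has variable coefficients and a first order term. The following lemma replaces Theorem 1.

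Let $H$ be a separable Hilbert space of functions, bounded on $[0,1]$, in which weak convergence of a sequence implies uniform convergence on $[0,1]$. The ball $\Theta=\{\|\vartheta\|\le r\}$ is compact and metrizable in the weak topology. Suppose that for each $\vartheta\in\Theta$ we have a random variable

$$Z_\vartheta=\int\mu(g_t)^2\,\nu_\vartheta(dt)+\mu(p_\vartheta)+\text{a non-random term},\tag{2.4}$$

where $g_t,p_\vartheta\in H$, $\nu_\vartheta$ is a non-negative measure, and $\mu$ refers to $f_\vartheta$. Assume that $\vartheta\mapsto Z_\vartheta$ is continuous from $\Theta$ to the bounded functions on $[0,1]^n$ with the uniform norm, and that

$$n^{-2}\int\|g_t\|^2\,\nu_\vartheta(dt)+n^{-1}r\|p_\vartheta\|\le\Lambda,\qquad\vartheta\in\Theta.\tag{2.5}$$

**Lemma 1.** *There is a probability measure $\Pi$ on $\Theta$ such that, for all bounded statistics $T$,*

$$\Big|\int\operatorname{Cov}_\vartheta(T,Z_\vartheta)\,\Pi(d\vartheta)\Big|\le\frac{2\Lambda}{r^2}\sup_{\vartheta\in\Theta}|E_\vartheta T-E_0T|.\tag{2.6}$$

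*Proof.* Let $\mathcal T$ be the convex, symmetric set of those $T$ for which the supremum is at most one. Write $c_T(\vartheta)=\operatorname{Cov}_\vartheta(T,Z_\vartheta)$, which is continuous on $\Theta$.

Take $T\in\mathcal T$ and $\lambda>r^{-2}$. The function $w(\vartheta)-\lambda\|\vartheta\|^2$ is weakly upper semicontinuous, and on the sphere $\|\vartheta\|=r$ it is less than $w(0)$. It therefore has a maximum at some $\vartheta$ with $\|\vartheta\|<r$. At this point the first derivative of $w$ in a direction $g$ is $2\lambda\langle\vartheta,g\rangle$, and the second is at most $2\lambda\|g\|^2$. By (2.2), (2.4) and (2.5), $c_T(\vartheta)\le2\lambda\Lambda$. Letting $\lambda\downarrow r^{-2}$ we get $\min c_T\le2\Lambda/r^2$.

In $C(\Theta)$ the convex set $\{c_T:T\in\mathcal T\}$ is thus disjoint from the open convex set $\mathcal O=\{c:\min c>2\Lambda/r^2\}$. By the Hahn–Banach and Riesz theorems there is a non-zero signed measure $\Pi$ with $\int c_T\,d\Pi\le\int c\,d\Pi$ for all $T\in\mathcal T$ and $c\in\mathcal O$. Since $\mathcal O$ is stable under addition of non-negative functions, $\Pi$ is non-negative, and we may normalize it. Then $\int c_T\,d\Pi\le2\Lambda/r^2$ for $T\in\mathcal T$. Symmetry and scaling give (2.6). □

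## 3. The sum rule for kernel estimators

Write $\tilde g(t)=\int e^{itx}g(x)\,dx$. Let $H^s$ be the Sobolev space on the line with squared norm $\int(1+t^2)^s|\tilde g(t)|^2dt$. Let $f_0\in H^2$ be a density which vanishes outside $[0,1]$, and let $M\ge2\sup f_0$. Its asymptotically optimal bandwidth and the corresponding variance term are

$$h_*=\Big(\frac a{nb^2\int f_0''^2}\Big)^{1/5},\qquad V=\frac a{nh_*}.\tag{3.1}$$

We give $H^3$ a norm adapted to this scale, and define neighbourhoods of $f_0$ by

$$\|\vartheta\|^2=V^{-1}\int(\vartheta^2+h_*^6\,\vartheta'''^2),\qquad\mathcal N(r)=\{f_\vartheta:\|\vartheta\|\le r\},\quad r\le1.\tag{3.2}$$

Fourier inversion and the Cauchy–Schwarz inequality give $\sup|\vartheta^{(k)}|\le CrV^{1/2}h_*^{-k-1/2}$ for $k=0,1$. This tends to zero, so $\mathcal N(r)$ shrinks to $f_0$ in the $C^1$ norm as $n\to\infty$. For large $n$ its members satisfy, with $C$ depending only on $M$,

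$$f\le M,\qquad\|f-f_0\|_2\le CrV^{1/2}.\tag{3.3}$$

We measure the accuracy of a selector on $\mathcal N(r)$ by either of

$$\delta^2=\sup_{f\in\mathcal N(r)}E_f\{\log(\hat h/h_0)\}^2,\qquad\bar\Delta=\sup_{f\in\mathcal N(r)}\max(\Delta_n(f),0).$$

**Theorem 2.** *There are constants $r_0>0$ and $C$, depending only on $K$ and $M$, and numbers $n_0$ and $\varepsilon_n\to0$, depending also on $f_0$, with the following property. For $n\ge n_0$ and $0<r\le r_0$ there are probability measures $\Pi$ and $\Pi'$ on $\mathcal N(r)$ such that every selector satisfies $\delta^2\le C(\bar\Delta+h_*)$ and*

$$\Big|\frac1{h_*}\int\gamma_n(f)\,\Pi(df)+c_K\int f_0^2\Big|\le\eta,\tag{3.4}$$

$$\Big|\,n\int\{E_fL(\hat h)-E_fR(\hat h)\}\,\Pi'(df)-5ac_K\int f_0^2\Big|\le\eta+\frac{Cn^{-1/11}\bar\Delta}{h_*},\tag{3.5}$$

*where $\eta=Cr+C(\delta+h_*^{1/2})/r^2+\varepsilon_n$.*

If $r$ is fixed and $\delta\to0$, however slowly, then $\eta\to Cr$. This is the precise form of (1.5).

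In (3.5), $E_fR(\hat h)$ is the risk obtained when the bandwidth is selected from an independent sample of the same size. The last term in (3.5) tends to zero if $\bar\Delta=O(n^{-1/9})$, and cross-validation has $\bar\Delta=O(n^{-1/5})$. Up to a relative error $O(r)$, all such selectors thus pay the same average penalty for using the data twice.

*Example 3. The normal kernel.* Here $a=1/(2\sqrt\pi)$ and

$$c_K=\frac{12\sqrt\pi}{25}\{(2/3)^{5/2}-(1/2)^{5/2}\}\approx0.158.$$

The penalty for using the data twice is about $0.223\,n^{-1}\int f_0^2$.

## 4. Expansions of loss and risk, and proof of the sum rule

The expansions below are of the type given by Hall & Marron (1987a). We need them uniformly in $f$ and with mean square remainders of the right order, so we prove them in full.

In this section $C$, $c$ and the constants in $O(\cdot)$ depend only on $K$, $M$ and the order of the moment considered. Terms $o(1)$ and the phrase "for large $n$" may depend on $f_0$, but not on $r$, $f$ or the selector. We write $|Y|_q=(E_f|Y|^q)^{1/q}$.

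Loss and risk are now regarded as functions of $u=\log h$, and primes on them denote derivatives in $u$. The symbols $u_0,u_*,u_{opt},u_{cv}$ have the corresponding meaning. Note that $\partial F_h/\partial u=\dot F_h$, where $\dot F=-(xF)'$ has Fourier transform $t\tilde F'(t)$.

The risk is

$$R(u)=\frac a{nh}+B(u)-\frac1n\|K_h*f\|_2^2,\qquad B(u)=\frac1{2\pi}\int(1-\varphi(ht))^2|\tilde f(t)|^2dt.\tag{4.1}$$

The last term of $R$ and its first three derivatives are $O(1/n)$. For even $F$, Hoeffding's decomposition is

$$\frac1{n(n-1)}\sum_{i\ne j}F(X_i-X_j)=E_fF(X_1-X_2)+2\mu(F*f)+U(F).$$

Here $U(F)$ is the U-statistic whose kernel $\bar F(x,y)$ is $F(x-y)$ centred in both arguments. It is uncorrelated with every $\mu(g)$.

Put $G=(1-1/n)K*K$ and $Q^*=\hat Q+2n^{-1}\sum_if(X_i)-\int f^2$. Then $Q^*$ has mean $R$ and the same minimizers as $\hat Q$, and

$$\begin{aligned}L-R&=U(G_h)+2\mu((G-K)_h*f),\\ Q^*-R&=U((G-2K)_h)+2\mu((G-2K)_h*f+f).\end{aligned}\tag{4.2}$$

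Let $\xi$ denote either of these two processes. Let $\Omega$ be the event that, for both of them,

$$|\xi^{(j)}(u)|\le n^{-1/11}R(u)\qquad\text{for }-\log n\le u\le0\text{ and }j=0,1,2.$$

**Lemma 2.** *For large $n$, every density $f\le M$ on $[0,1]$, every unit interval $I\subset[-\log n,0]$, $j\le2$ and $q\ge2$,*

$$\big|\sup_I|\xi^{(j)}|\big|_q\le C(\inf_IR/n)^{1/2}.\tag{4.3}$$

*Moreover $R\ge cn^{-4/5}$ and $P_f(\Omega^c)=O(n^{-10})$.*

*Proof.* The function $1-\varphi(t)$ lies between two positive multiples of $\min(t^2,1)$. Hence $B$ changes by a bounded factor over a unit interval. Since $|\tilde f(t)|\ge\cos1$ for $|t|\le1$, we also have $B\ge ch^4$. Thus for large $n$

$$\frac a{nh}+B\ \ge\ R\ \ge\ \frac12\Big(\frac a{nh}+B\Big)\ \ge\ cn^{-4/5}.$$

For $j\le3$, (4.2) gives $\xi^{(j)}=U(F_h)+2\mu(g)$ with $\sup|F|+\int|F|+\sup|g|\le C$. Further, $\tilde g(t)=m(ht)\tilde f(t)$, where $m$ is $(t\,d/dt)^j$ applied to $-\varphi(1-\varphi)-\varphi^2/n$ or to $(1-\varphi)^2-\varphi^2/n$. In each case $|m|\le C(1-\varphi+1/n)$, so that

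$$\|g\|_2\le C(B^{1/2}+1/n).\tag{4.4}$$

By Bernstein's inequality, a sum of independent centred variables which are bounded by $A$ and have total variance $v$ has $q$-norm at most $C(v^{1/2}+A)$. It follows that $|\mu(g)|_q\le C\{(B/n)^{1/2}+1/n\}$.

Next, $n(n-1)U(F_h)/2$ is the sum of the martingale differences $d_k=\sum_{i<k}\bar F_h(X_i,X_k)$. Given $X_k$, the terms of $d_k$ are independent and centred, with absolute values and variances at most $C/h$. As $nh\ge1$, we get $|d_k|_q\le C(n/h)^{1/2}$. Burkholder's inequality, in the form $|\sum d_k|_q\le C(\sum|d_k|_q^2)^{1/2}$, gives

$$|U(F_h)|_q\le Cn^{-1}h^{-1/2}.\tag{4.5}$$

Thus $|\xi^{(j)}(u)|_q\le C(R(u)/n)^{1/2}$. Now (4.3) follows from $\sup_I|\xi^{(j)}|\le\int_I(|\xi^{(j)}|+|\xi^{(j+1)}|)$.

In particular $\sup_I|\xi^{(j)}|/R$ has $q$-norm $O(n^{-1/10})$. Markov's inequality with a large $q$, summed over $O(\log n)$ intervals, gives the bound for $P_f(\Omega^c)$. □

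On $\Omega$ we have $L(u_{cv})\le(1+O(n^{-1/11}))R(u_0)$, and always $L=O(n)$. Hence cross-validation satisfies

$$\Delta_n(f)\le Cn^{-1/11}\qquad\text{for all }f\le M.\tag{4.6}$$

Every selector has $\Delta_n(f)\ge-Cn^{-1/11}$, so (4.6) is a mean version of Stone's theorem. Now put $\Gamma(v)=e^{-v}+e^{4v}/4$.

**Lemma 3.** *If $r_0$ is small and $n$ is large, then for $0\le r\le r_0$ and $f\in\mathcal N(r)$,*

$$R^{(j)}(u_*+v)=V\{\Gamma^{(j)}(v)+O(r)+o(1)\},\qquad|v|\le1,\ j\le3,\tag{4.7}$$

$$R(u_*+v)\ge2Ve^{|v|-1},\qquad|v|\ge1,\ -\log n\le u_*+v\le0.\tag{4.8}$$

*Proof.* Let $B_0$ be the function $B$ for $f_0$. The function $(t\,d/dt)^j(1-\varphi)^2$ is $O(\min(t^4,1))$, and it is asymptotic to $4^{j-1}b^2t^4$ as $t\to0$. Dominated convergence and (3.1) give

$$B_0^{(j)}(u_*+v)\sim4^{j-1}Ve^{4v}\qquad\text{as }h=h_*e^v\to0.\tag{4.9}$$

By the Cauchy–Schwarz inequality,

$$|B^{(j)}-B_0^{(j)}|\le C(B_0^{1/2}\|f-f_0\|_2+\|f-f_0\|_2^2).$$

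For $|v|\le1$ this is $O(rV)$ by (3.3). Since $1/n=o(V)$, (4.7) follows.

For $v\le-1$, (4.8) follows from $R\ge Ve^{|v|}-M/n$. Let $v\ge1$. For large $n$ we have $B_0\ge Ve^{3v}/8$. Below some fixed bandwidth $h_1$ this is a consequence of (4.9). Above $h_1$ it holds because $B_0\ge ch_1^4$, whereas $Ve^{3v}\le V/h_*^3\to0$. As $B^{1/2}\ge B_0^{1/2}-\|f-f_0\|_2$, we obtain $R\ge B\ge Ve^{3v}/10\ge2Ve^{v-1}$ for small $r_0$. □

We have $\Gamma(0)=5/4$, $\Gamma'(0)=0$, $\Gamma''(0)=5$ and $\Gamma''\ge1$. After decreasing $r_0$ we may therefore assume that $R''\ge V/2$ on $J=[u_*-1,u_*+1]$, that $u_0$ is the unique minimizer of $R$ and is interior to $J$, and that $V\le R(u_0)\le3V/2$. With $\kappa=R''(u_0)$ we have

$$u_0=u_*+O(r)+o(1),\qquad\kappa=V\{5+O(r)+o(1)\},\qquad R(u)-R(u_0)\ge cV(u-u_0)^2,\tag{4.10}$$

the last for all $u\in[-\log n,0]$. Define the centred variables

$$Z=-L'(u_0)/\kappa,\qquad Z_{cv}=-\hat Q'(u_0)/\kappa.$$

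**Lemma 4.** *Under the conditions of Lemma 3, the minimizers of $L$ and $\hat Q$ are unique on $\Omega$, and there they lie within $Cn^{-1/11}$ of $u_0$. Moreover*

$$|Z|_2+|Z_{cv}|_2\le Ch_*^{1/2},\qquad|u_{opt}-u_0-Z|_2+|u_{cv}-u_0-Z_{cv}|_2\le Ch_*,\tag{4.11}$$

$$\operatorname{Cov}_f(Z_{cv},Z)=-h_*\Big\{c_K\int f_0^2+O(r)+o(1)\Big\}.\tag{4.12}$$

*Proof.* Put $Y=V^{-1}\sup_J(|\xi'|+|\xi''|)$. By (4.3), $|Y|_q\le C(nV)^{-1/2}\le Ch_*^{1/2}$. This gives the first part of (4.11).

On $\Omega$, every minimizer $\hat u$ of $R+\xi$ is interior to $J$ by (4.8), and $(R+\xi)''\ge V/4$ on $J$. So $\hat u$ is unique and $|\hat u-u_0|\le4Y\le Cn^{-1/11}$. Taylor's formula gives

$$0=R'(\hat u)+\xi'(\hat u)=\kappa(\hat u-u_0)+\xi'(u_0)+O(VY^2).$$

Off $\Omega$ we use $|\hat u-u_0|\le\log n$, Hölder's inequality and Lemma 2. This proves the second part of (4.11).

To prove (4.12), differentiate (4.2) at $h=h_0$. Let $\psi(y)=\int f(x)f(x+y)\,dx$ be the density of $X_1-X_2$. The two U-statistics have covariance

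$$\frac2{n(n-1)}\Big\{\frac1{h_0}\int\dot G(y)(\dot G(y)-2\dot K(y))\psi(h_0y)\,dy+O(1)\Big\},\tag{4.13}$$

where $O(1)$ accounts for the centring. Here $\psi\le M$ and $\psi(h_0y)\to\int f_0^2$. By Parseval's formula,

$$\int\dot G(\dot G-2\dot K)\to-\frac2\pi\int t^2\varphi'^2\varphi(1-\varphi)\,dt=-\frac{25}2a^2c_K.$$

The two linear terms have covariance at most $4Mn^{-1}\|g_1\|_2\|g_2\|_2$ in absolute value, where $g_1=(\dot G-\dot K)_{h_0}*f$ and $g_2=(\dot G-2\dot K)_{h_0}*f$. By (4.4), $\|g_1\|_2\le CV^{1/2}$. The Fourier transform of $\dot G-2\dot K$ is $O(\min(t^4,1)+1/n)$. Applying (3.3) to $f-f_0$ and dominated convergence to $f_0$, we find $\|g_2\|_2\le(Cr+o(1))V^{1/2}$. The linear terms thus contribute $(O(r)+o(1))V/n$.

Division by $\kappa^2$, together with (4.10) and $nV=a/h_*$, gives (4.12). □

For a selector put $S=\log\hat h$ and $e(f)=V^{-1}E_f\{R(S)-R(u_0)\}$.

**Lemma 5.** *Under the conditions of Lemma 3, every selector satisfies*

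$$E_fL(S)-E_fR(S)=-\kappa\operatorname{Cov}_f(S,Z)+O(n^{-1/11}Ve(f)+n^{-2}),\tag{4.14}$$

$$c\,|S-u_0|_2^2\le e(f)\le C\{\max(\Delta_n(f),0)+h_*\},\qquad\Delta_n(f)\le C\{e(f)+h_*\}.\tag{4.15}$$

*Proof.* Let $\xi=L-R$. On $\Omega$ we have, for all $u$,

$$|\xi(u)-\xi(u_0)-\xi'(u_0)(u-u_0)|\le Cn^{-1/11}\{R(u)-R(u_0)\}.$$

For $u\in J$ this follows from Taylor's formula and (4.10). For $u\notin J$, (4.8) shows that each of the three terms on the left is $O(n^{-1/11}R(u))$ and that $R(u)\le4\{R(u)-R(u_0)\}$. Off $\Omega$ the left side is $O(n\log n)$. Put $u=S$ and take expectations. Since $E_f\xi(u_0)=0$ and $\xi'(u_0)=-\kappa Z$, we obtain (4.14).

The first inequality in (4.15) follows from (4.10). Together with (4.11) it gives

$$|\kappa\operatorname{Cov}_f(S,Z)|\le CV(h_*e(f))^{1/2}\le V\{e(f)/4+Ch_*\}.$$

By (4.14), $\Delta_n(f)R(u_0)/V$ therefore lies between $e(f)/2-Ch_*$ and $2e(f)+Ch_*$. The other two inequalities follow. □

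For cross-validation, Lemma 4 gives $e(f)=O(h_*)$, and hence $\Delta_n(f)\le Ch_*$.

*Proof of Theorem 2.* The bound for $\delta^2$ is contained in (4.15).

We check that $Z$ satisfies the assumptions of Lemma 1, with $H=H^3$ normed by (3.2). Let $\chi$ be a fixed smooth function with compact support, equal to one on $[0,1]$. Put $g_{t,1}(x)=\chi(x)\cos tx$ and $g_{t,2}(x)=\chi(x)\sin tx$. Writing $L$ by Parseval's formula and differentiating in $u$, we get

$$\kappa Z=\frac1{2\pi}\int k(h_0t)\{\mu(g_{t,1})^2+\mu(g_{t,2})^2\}\,dt+\mu(p)-B'(u_0),\tag{4.16}$$

where

$$k(t)=-2t\varphi(t)\varphi'(t),\qquad\tilde p(t)=m(h_0t)\tilde f(t),\qquad m(t)=2t\varphi'(t)(1-2\varphi(t)).$$

Since $\varphi$ is monotone, $k\ge0$. Thus $Z$ has the form (2.4). It depends continuously on $\vartheta$, because $u_0$ is a unique minimizer and so depends continuously on $f$.

Further, $\|g_{t,i}\|^2\le CV^{-1}(1+h_*^6t^6)$. Also $(1+|t|^3)|m(t)|\le C(1-\varphi(t))$, which gives $\|p\|^2\le CB(u_0)/V\le C$. Hence (2.5) holds with

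$$\Lambda=\frac C{n^2V^2h_*}+\frac{Cr}{nV}\le Ch_*.$$

Let $\Pi$ be the measure of Lemma 1, carried over to $\mathcal N(r)$. Apply (2.6) to $T=S-u_{cv}$. By (4.11), $|E_fT|\le\delta+Ch_*^{1/2}$ on $\mathcal N(r)$, so

$$\Big|\int\operatorname{Cov}_f(T,Z)\,\Pi(df)\Big|\le Ch_*(\delta+h_*^{1/2})/r^2.\tag{4.17}$$

Again by (4.11),

$$\gamma_n(f)=\operatorname{Cov}_f(S,Z)+O(\delta h_*),\qquad\operatorname{Cov}_f(S,Z)=\operatorname{Cov}_f(T,Z)+\operatorname{Cov}_f(Z_{cv},Z)+O(h_*^{3/2}).\tag{4.18}$$

Integration, with (4.12) and (4.17), proves (3.4).

To prove (3.5), apply Lemma 1 to $Z^*=\kappa Z/(5V)$ and call the resulting measure $\Pi'$. The factor $\kappa/(5V)$ is non-random and equals $1+O(r)+o(1)$. Hence (4.12), (4.17) and the second relation in (4.18) hold with $Z^*$ and $\Pi'$ in place of $Z$ and $\Pi$. Finally (4.14) and (4.15) give

$$n\{E_fL(S)-E_fR(S)\}=-\frac{5a}{h_*}\operatorname{Cov}_f(S,Z^*)+O(n^{-1/11}\bar\Delta/h_*)+o(1),$$

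and (3.5) follows on integration. □

The arguments above used $f_0$ only through $M$, the value of $\int f_0''^2$, continuity of translation in $L^2$, and dominated convergence against $t^4|\tilde f_0(t)|^2$. All conclusions of this section therefore hold uniformly when $f_0$ ranges over a compact subset of $H^2$.

## 5. Asymptotically optimal selectors at a fixed density

We now remove the assumption of uniformity. Let $\mathcal C$ be the set of continuously differentiable densities on the line which vanish outside $[0,1]$. With the $C^1$ distance it is a complete metric space, so the complement of a set of the first category is dense.

**Theorem 3.** *Suppose that a sequence of selectors is asymptotically optimal at each $f\in\mathcal C$. Then, for all $f\in\mathcal C$ outside a set of the first category,*

$$\liminf_{n\to\infty}\frac{\gamma_n(f)}{h_0\int f^2}\le-c_K\le\limsup_{n\to\infty}\frac{\gamma_n(f)}{h_0\int f^2}.\tag{5.1}$$

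*In particular, for each such $f$, $\log\hat h$ and $\log h_{opt}$ are negatively correlated for infinitely many $n$.*

By (4.6), cross-validation satisfies the assumption.

*Proof.* Denote the ratio in (5.1) by $\rho_n(f)$. For the left inequality it is enough to show, for each $\epsilon>0$ and each integer $n_1$, that

$$\mathcal A=\{f:\rho_n(f)<-c_K+\epsilon\text{ for some }n\ge n_1\}$$

has an interior point in every open ball $O$ of $\mathcal C$. Choose $M$ with $f\le M/2$ on $O$. Let $r\le r_0$ and $\tau$ be positive numbers, to be specified.

For fixed $n$, $\Delta_n$ is continuous on $\mathcal C$. The closed sets $\{f:\Delta_n(f)\le\tau\text{ for all }n\ge N\}$, $N\ge1$, cover $\mathcal C$. By Baire's theorem one of them contains a non-empty open set $O'\subset O$. By rescaling and mollifying we find an infinitely differentiable $f_0\in O'$. For large $n$ we have $\mathcal N(r)\subset O'$, and so $\bar\Delta\le\tau$.

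Choose $f_1\in\mathcal N(r)$ at which $\gamma_n$ does not exceed its $\Pi$-average. By Theorem 2, (4.10) and $1\le\int f_0^2\le M$,

$$\rho_n(f_1)\le-c_K+C(r+\tau^{1/2}/r^2)+o(1).$$

The constant $C$ does not depend on $f_0$. We may therefore fix first $r$ and then $\tau$, before $f_0$ is chosen, in such a way that $\rho_n(f_1)\le-c_K+\epsilon/2$ for large $n$.

Keep such an $n\ge n_1$ fixed and let $f\to f_1$. The law of the sample converges in total variation. By uniqueness of the minimizers at $f_1$, $h_0$ converges, and so does $h_{opt}$ for each sample in the event $\Omega$ belonging to $f_1$. Since all log bandwidths lie in $[-\log n,0]$,

$$\limsup_{f\to f_1}|\rho_n(f)-\rho_n(f_1)|\le C(\log n)^2n^{-10}/h_*.$$

This is less than $\epsilon/2$ if $n$ was chosen large enough. Then $f_1$ is interior to $\mathcal A$.

The right inequality in (5.1) is proved in the same way, with $f_1$ chosen so that $\gamma_n(f_1)$ is at least the average. □

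## 6. The price of non-negative correlation

For $s\ge2$ let $\mathcal F_s$ be the set of densities which vanish outside $[0,1]$ and have $H^s$ norm at most $A$. We assume that some such density has norm less than $A$. Define

$$\Delta_n^+(s)=\inf_{\hat h}\ \sup_{f\in\mathcal F_s}\Delta_n(f),$$

where the infimum is over all selectors with $\gamma_n(f)\ge0$ for every $f\in\mathcal F_s$. In this section constants may depend on $K$, $s$ and $A$.

For $s>2$ the set $\mathcal F_s$ is compact in $H^2$. We may then use Section 4 with $f_0=f$ and $r=0$, uniformly in $f$. It shows that cross-validation has $\Delta_n(f)\le Cn^{-1/5}$ on $\mathcal F_s$. On $\mathcal F_2$ its maximal excess risk tends to zero by (4.6).

**Theorem 4.** *For $2\le s<9/4$ and large $n$,*

$$c\,n^{-4(s-2)/5}\le\Delta_n^+(s)\le C\,n^{-4(s-2)/5}.\tag{6.1}$$

*For $s\ge9/4$ and large $n$, $\Delta_n^+(s)\le Cn^{-1/5}$.*

On $\mathcal F_2$, then, a selector that is never negatively correlated with $h_{opt}$ loses a fixed fraction of the risk at some density, however large the sample.

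*Proof.* For the lower bound take $f_0\in\mathcal F_s$ with norm less than $A$, and put $r=c_1n^{-(s-2)/5}$. Since $(1+t^2)^s\le Ch_*^{-2s}(1+h_*^6t^6)$, every $\vartheta$ with $\|\vartheta\|\le r$ has $H^s$ norm at most $Ch_*^{-s}V^{1/2}r\le Cc_1$. As $H^s$ is a Banach algebra, $\mathcal N(r)\subset\mathcal F_s$ if $c_1$ is small. We also take $c_1$ so small that $r\le r_0$ and that the term $Cr$ in $\eta$ is at most $c_K/2$.

If $\gamma_n\ge0$ on $\mathcal F_s$, then (3.4) gives $\delta+h_*^{1/2}\ge cr^2$ for large $n$. For $s<9/4$ we have $h_*^{1/2}=o(r^2)$. Hence $\bar\Delta\ge c\delta^2-h_*\ge cr^4$, which is the lower bound.

For $s=2$ the upper bound is attained by the non-random bandwidth $n^{-1/5}$. Since the classes decrease with $s$, it remains to treat $2<s\le9/4$. In the spirit of Hall & Johnstone (1992), we correct cross-validation by a quadratic statistic.

Put $l=n^{-1/5}$, let $F$ have Fourier transform $\varphi(1-\varphi)^3$, and set

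$$W=\frac{n^{4/5}}{n(n-1)}\sum_{i\ne j}F_l(X_i-X_j).$$

Let $S$ be the point of $[-\log n,0]$ nearest to $u_{cv}+\lambda W$, where the constant $\lambda>0$ will be chosen below.

Since $0\le\tilde F(t)\le C\min(t^6,1)$, we have $0\le E_fW\le Cn^{4/5}l^{2s}$ and $\|F_l*f\|_2\le Cl^s$. Hoeffding's decomposition, Bernstein's inequality and (4.5) then give, for every $q\ge2$,

$$|W|_q\le C(n^{-2(s-2)/5}+n^{-1/10})\le Cn^{-2(s-2)/5}.$$

Hence, outside an event of probability $O(n^{-10})$, we have $S=u_{cv}+\lambda W\in J$. By Lemmas 3 and 4, $e(f)\le Cn^{-4(s-2)/5}$. By (4.15) the same bound holds for $\Delta_n(f)$.

It remains to check the sign of the covariance. By (4.11),

$$\gamma_n(f)=\operatorname{Cov}_f(Z_{cv},Z)+\lambda\operatorname{Cov}_f(W,Z)+o(n^{-1/5}),\tag{6.2}$$

and the first term is $O(n^{-1/5})$. We compute the second as in (4.13), using $\psi(y)=\int f^2+O(|y|)$. This gives

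$$\kappa n^{-4/5}\operatorname{Cov}_f(W,Z)=\frac1{\pi n^2}\int f^2\int k(h_0t)\tilde F(lt)\,dt+O(n^{-2}+n^{-1}l^sV^{1/2}),$$

where the last error term comes from the linear parts.

The functions $k$ and $\tilde F$ are non-negative, and they are positive for small $t\ne0$. Also $h_0/l$ is bounded away from zero and infinity. The main term is therefore at least $cn^{-9/5}$, while the error is $o(n^{-9/5})$ because $s>2$. Thus $\operatorname{Cov}_f(W,Z)\ge cn^{-1/5}$ uniformly on $\mathcal F_s$. For a sufficiently large $\lambda$, (6.2) is positive on $\mathcal F_s$ for all large $n$. □

## 7. Discussion and related topics

Theorem 4 explains why the positively correlated selectors of Hall & Johnstone (1992) do not contradict the sum rule. They use smoothness assumptions to attribute irregularity at the scale of the bandwidth to chance. A selector which allows such irregularity to be real must respond to it, and that response determines its average covariance with $h_{opt}$. This supports the view of Loader (1999) that the behaviour of cross-validation reflects the difficulty of the problem. The boundary $s=9/4$ is also the smoothness at which the best rate $n^{-4(s-2)/(4s+1)}$ for estimating $\int f''^2$, see Bickel & Ritov (1988), equals the rate $n^{-1/10}$ of cross-validation.

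The sum rule concerns an average, and it does not fix the sign at a given density. It also concerns covariance, so a selector can bring the correlation coefficient close to zero by adding noise. If, however, $\delta=O(n^{-1/10})$ for a small fixed $r$, then (3.4) and (4.11) show that, for large $n$, the correlation coefficient is below a fixed negative number at some density in $\mathcal N(r)$.

Monotonicity of $\varphi$ was essential for the non-negativity of $k$ in (4.16). Kernels with an oscillating characteristic function, such as the Epanechnikov kernel, are not covered. Nor are non-nested histograms or densities in several dimensions. Rudemo also observed negative correlation under Kullback–Leibler loss. That loss is not quadratic in the sampling error, and we have not proved a corresponding result for it.
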